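\documentclass[a4paper,12pt]{article}

\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\Ast}{A^{\mathrm{st}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\nabla\cdot}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title{\textbf{Identifiability of Urban Crime Dynamics:\\ a pointwise proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the identification of three spatially varying parameters
(diffusivity, static attractiveness, and criminal source) in a partial
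differential equation (PDE) model of burglary. Hao, Quaini, and Zhong proved
that the observed fields determine all three, even for a merely bounded
diffusivity, when three increments of the attractiveness satisfy a rank
condition. We give a simpler proof under the same hypotheses. At almost any
given point, some constant linear combination of the increments has zero
gradient and unit Laplacian. Averaging its equation over shrinking disks
returns the value of the diffusivity at that point. This takes one
integration by parts and the Lebesgue differentiation theorem. It also gives
a formula for the diffusivity, and it applies to some data for which the rank
condition fails everywhere.
\end{abstract}

\noindent\emph{Key words}:
Identifiability; Crime modeling; Interior data; Rough coefficients; Lebesgue points

\section{Introduction}

The burglary model of Short et al.~\cite{short2008} explains crime hotspots
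through a feedback between the density $\rho$ of offenders and the
attractiveness $A$ of their targets. In a heterogeneous city, the model
involves three unknown functions of position: a diffusivity $\eta$, a static
attractiveness $\Ast$, and a source $q$. Before fitting them to observations
of $A$ and $\rho$, one wants to know that only one fit is possible.

Hao, Quaini, and Zhong~\cite[Th.~4.2]{hqz2026} proved this under a rank
condition on the gradients and Laplacians of three increments of $A$. The
difficulty is that $\eta$ is only bounded and measurable, so the diffusion
term cannot be expanded by the product rule. Their proof, the only earlier one
we know, builds variable weights that cancel the gradients of the increments
throughout the domain, and derives a weak cofactor identity for these weights.

Our observation is that it suffices to cancel the gradients \emph{at one
point}, which constant weights can do. This has three consequences.
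i)~\emph{A simpler proof}: The cofactor identity is replaced by one
integration by parts against a smooth bump. ii)~\emph{A recovery formula}: The
value of $\eta$ at almost every point is expressed through the data near that
point. iii)~\emph{A weaker hypothesis}: The increment matrix need not have
full rank, as long as one particular vector lies in its row space.

The ingredients have a long history. For smooth coefficients,
$\diver(\eta\nabla f)=g$ is a first-order equation for $\eta$, and at a
critical point of $f$ it reduces to $\eta\Delta f=g$. This is the reason
for the nondegeneracy condition of Richter~\cite{richter1981}. The reduction
of coefficient identification to small algebraic systems at each point appears
in hydrology~\cite{sagar1975}, and Bal and Uhlmann~\cite[Sec.~3.1]{bal2013}
combine several solutions so that their gradients cancel. Uniqueness from a
single solution has been studied for integrable coefficients
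in~\cite{vainikko1993} and for H\"older coefficients of bounded variation
in~\cite{bachmayr2019}, in both cases within a boundary value problem.
Finally, our one estimate balances a Lipschitz vector field against the
gradient of a mollifier. This device comes from the commutator lemmas of
Friedrichs~\cite{friedrichs1944} and DiPerna and Lions~\cite{diperna1989}.
None of the results in these works is invoked in the proof.

We fix the setting in Sec.~\ref{sec:pd} and prove the theorem in
Sec.~\ref{sec:ident}. Sec.~\ref{sec:weaker} records two extensions, on which
the proof does not depend, and Sec.~\ref{sec:concl} concludes.

\section{Problem description}\label{sec:pd}

We work in the setting of~\cite{hqz2026}. On a bounded, connected Lipschitz
domain $\Om\subset\R^2$ and for $0<t<T$, the model reads
\begin{align}
 \partial_tA-\diver(\eta\nabla A)+A-\rho A&=\Ast-\diver(\eta\nabla\Ast),
 \label{eq:A}\\
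 \partial_t\rho-\diver(\nabla\rho-2\rho\nabla\log A)+\rho A&=q,
 \label{eq:rho}
\end{align}
with no-flux boundary conditions on $A$, $\rho$, and $\Ast$. The parameters
depend only on $\bx\in\Om$. We call $(\eta,q,\Ast)$ \emph{admissible} if
$\eta\in L^\infty(\Om)$ has a positive lower bound, $q$ is integrable, and
$\Ast\in H^1(\Om)$.

The observations are $N$ trajectories $(A_{(i)},\rho_{(i)})$. Both components
lie in $L^2(0,T;H^1(\Om))$, the attractiveness has a positive lower bound, and
the flux in \eqref{eq:rho} is square integrable. A triple \emph{generates} the
observations if every trajectory solves the model weakly. Thus \eqref{eq:rho}
holds in distributions, while \eqref{eq:A} and its boundary conditions give
\begin{equation}
 \int_0^T\!\!\int_\Om\theta\,\bigl[(A-\Ast)v+\eta\nabla(A-\Ast)\cdot\nabla v\bigr]\dd\bx\dd t
 =\int_0^T\!\!\int_\Om(\theta'+\theta\rho)Av\dd\bx\dd t
 \label{eq:weak}
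\end{equation}
for all $\theta\in C_c^\infty(0,T)$ and $v\in H^1(\Om)$.

As in~\cite[Sec.~4.1]{hqz2026}, we select four trajectory--time pairs
$(i_k,t_k)$, $k=0,1,2,3$, at which \eqref{eq:A} holds for the triples under
consideration. We need it to hold there only in the sense of distributions on
$\Om$. The \emph{snapshots} $A_k$ and the distributions $R_k$ given by
\[
 A_k:=A_{(i_k)}(t_k,\cdot),\qquad
 R_k:=\bigl(\partial_tA_{(i_k)}+A_{(i_k)}-\rho_{(i_k)}A_{(i_k)}\bigr)(t_k,\cdot)
\]
depend on the observations alone. So do the increments $\delta A_k:=A_k-A_0$
and $g_k:=R_k-R_0$. The right-hand side of \eqref{eq:A} is the same at all
four pairs, hence
\begin{equation}
 \diver(\eta\nabla\delta A_k)=g_k,\qquad k=1,2,3.
 \label{eq:increments}
\end{equation}
The \emph{increment matrix} $\mathsf G(\bx)$ is the $3\times3$ matrix with rows
\begin{equation}
 \bigl(\partial_{x_1}\delta A_k(\bx),\ \partial_{x_2}\delta A_k(\bx),\
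 \Delta\delta A_k(\bx)\bigr).
 \label{eq:rows}
\end{equation}

\section{Identifiability}\label{sec:ident}

Let $B_r(\bx)$ be the disk with center $\bx$ and radius $r$. Recall that $\bx$
is a \emph{Lebesgue point} of a locally integrable function $h$ if
\[
 r^{-2}\int_{B_r(\bx)}|h(\by)-h(\bx)|\dd\by\longrightarrow0
 \qquad\text{as }r\to0.
\]
The Lebesgue differentiation theorem says that almost every point has this
property~\cite[Sec.~1.7]{evans1992}. For $f\in W^{2,\infty}_{\rm loc}(\Om)$, we
always use the locally Lipschitz representative of $\nabla f$. Fix
$\phi\in C_c^\infty(B_1(0))$ with $\int\phi=1$, and put
$\phi_{\bx,r}(\by):=r^{-2}\phi((\by-\bx)/r)$.

For smooth functions, $\diver(\eta\nabla f)=\eta\Delta f$ wherever
$\nabla f=0$. This remains true, on average, for rough $\eta$.

\begin{lemma}\label{lem:critical}
Let $\eta\in L^1_{\rm loc}(\Om)$ and $f\in W^{2,\infty}_{\rm loc}(\Om)$. If
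$\bx\in\Om$ is a Lebesgue point of $\eta$ and of $\Delta f$, and
$\nabla f(\bx)=0$, then
\[
 \lim_{r\to0}\ip{\diver(\eta\nabla f)}{\phi_{\bx,r}}=\eta(\bx)\Delta f(\bx).
\]
\end{lemma}

\begin{proof}
Split off the constant $\eta(\bx)$ from $\eta$ and integrate that term by parts:
\begin{equation}
 \ip{\diver(\eta\nabla f)}{\phi_{\bx,r}}
 =\eta(\bx)\int\phi_{\bx,r}\,\Delta f\dd\by
 -\int\bigl(\eta-\eta(\bx)\bigr)\nabla f\cdot\nabla\phi_{\bx,r}\dd\by.
 \label{eq:split}
\end{equation}
The first integral tends to $\Delta f(\bx)$, since $\bx$ is a Lebesgue point.
On $B_r(\bx)$ we have $|\nabla\phi_{\bx,r}|\le Cr^{-3}$, and $|\nabla f|\le Cr$
because $\nabla f(\bx)=0$. The second integral is therefore bounded by
$C^2r^{-2}\int_{B_r(\bx)}|\eta-\eta(\bx)|\dd\by$, which tends to zero.
\end{proof}

The rank condition lets us place a critical point almost anywhere we wish.
The next statement is \cite[Th.~4.2]{hqz2026}.

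\begin{theorem}\label{thm:ident}
Suppose that the snapshots $A_0,\dots,A_3$ lie in
$W^{2,\infty}_{\rm loc}(\Om)$ and that $\mathsf G$ has rank three almost
everywhere in $\Om$. Then any two admissible triples $(\eta_j,q_j,\Ast_j)$,
$j=1,2$, that generate the observations agree almost everywhere.
\end{theorem}

\begin{proof}
For almost every $\bx$, the matrix $\mathsf G(\bx)$ is invertible and $\bx$ is
a Lebesgue point of $\eta_1$, $\eta_2$, and the three functions
$\Delta\delta A_k$, hence of all their linear combinations. Fix such an $\bx$,
and choose numbers $c_k$ with $(c_1,c_2,c_3)\,\mathsf G(\bx)=(0,0,1)$. Then
$f:=\sum_kc_k\,\delta A_k$ has $\nabla f(\bx)=0$ and $\Delta f(\bx)=1$, so
Lem.~\ref{lem:critical} and \eqref{eq:increments} give
\begin{equation}
 \eta_j(\bx)=\lim_{r\to0}\sum_{k=1}^3c_k\ip{g_k}{\phi_{\bx,r}},\qquad j=1,2.
 \label{eq:formula}
\end{equation}
The limit does not involve $j$. Thus $\eta_1=\eta_2$ almost everywhere.

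Now subtract the two versions of \eqref{eq:weak}, with $v=\Ast_1-\Ast_2$ and
$\int_0^T\theta\dd t=1$. What remains is
$\int_\Om(v^2+\eta_1|\nabla v|^2)\dd\bx=0$, so $\Ast_1=\Ast_2$. Finally,
$q_1=q_2$ because the left-hand side of \eqref{eq:rho} contains no parameter.
\end{proof}

\begin{remark}\label{rem:formula}
Equation \eqref{eq:formula} recovers $\eta(\bx)$ from the data in an
arbitrarily small neighborhood of $\bx$. If the $g_k$ are locally integrable,
the limit can be evaluated at their Lebesgue points, and
\[
 \eta=(0,0,1)\,\mathsf G^{-1}(g_1,g_2,g_3)^\top
 \qquad\text{almost everywhere.}
\]
\end{remark}

The passage to increments and the final steps for $\Ast$ and $q$ are those
of~\cite{hqz2026}. The simplification concerns $\eta$, where the difficulty
lies. In \cite[Lem.~4.1]{hqz2026}, the weights are the components $w_k$ of the
cross product of the two gradient columns of $\mathsf G$. That argument is
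also short, but its weights are nonsmooth functions. One has to check their
Sobolev regularity, differentiate the relation $\sum_kw_k\nabla\delta A_k=0$,
recognize $\det\mathsf G$ by a cofactor expansion, and extend the equations to
nonsmooth test functions containing the $w_k$. Our weights
$c_k=w_k(\bx)/\det\mathsf G(\bx)$ express the same linear relation at a single
point. They are numbers, and only their existence is used, so all four steps
disappear. What we use instead is the bound $|\nabla f|\le Cr$ and the Lebesgue
differentiation theorem, which also takes the place of the fundamental lemma
of the calculus of variations at the end of the earlier argument.

\section{Identifiability under weaker hypotheses}\label{sec:weaker}

The invertibility of $\mathsf G(\bx)$ served only to write $(0,0,1)$ as a
combination of its rows, and the number of rows played no role.

\begin{corollary}\label{cor:span}
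Select finitely or countably many pairs $(i_k,t_k)$, $k\ge0$, at which
\eqref{eq:A} holds, with snapshots in $W^{2,\infty}_{\rm loc}(\Om)$. Suppose
that, for almost every $\bx$, the vector $(0,0,1)$ is a finite linear
combination of the vectors \eqref{eq:rows}, $k\ge1$. Then the conclusion of
Th.~\ref{thm:ident} holds.
\end{corollary}

\begin{proof}
Almost every $\bx$ is a Lebesgue point of $\eta_1$, $\eta_2$, and all the
countably many functions $\Delta\delta A_k$. Repeat the proof of
Th.~\ref{thm:ident} with the coefficients $c_k$ supplied by the hypothesis.
\end{proof}

This includes \cite[Rem.~4.3]{hqz2026}, where the four pairs may change from
one part of $\Om$ to another. It also covers stripe patterns. If the
observations on $\Om=(0,\pi)^2$ do not depend on $x_2$, then
$\det\mathsf G\equiv0$ for every choice of pairs, and the cofactor identity
says nothing about $\eta$. Yet the two increments $\delta A_1=\cos x_1$ and
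$\delta A_2=\cos2x_1$, for example, satisfy the hypothesis of
Cor.~\ref{cor:span}. The middle entries of their rows vanish, and the other
entries have determinant
\[
 \det\begin{pmatrix}-\sin x_1&-\cos x_1\\-2\sin2x_1&-4\cos2x_1\end{pmatrix}
 =-4\sin^3x_1\neq0\qquad\text{in }\Om.
\]

\begin{remark}\label{rem:sobolev}
In Th.~\ref{thm:ident} and Cor.~\ref{cor:span}, snapshots in
$W^{2,1}_{\rm loc}(\Om)$ suffice. Indeed, a field
$F\in W^{1,1}_{\rm loc}(\Om)^2$ satisfies
\[
 \int_{B_r(\bx)}|F(\by)-F(\bx)-DF(\bx)(\by-\bx)|\dd\by=o(r^3)
\]
at almost every $\bx$~\cite[Sec.~6.1]{evans1992}. Require this at $\bx$ for
each $F=\nabla\delta A_k$, so that it holds for $F=\nabla f$ too. In the last
integral of \eqref{eq:split}, the linear part of $\nabla f$ is $O(r)$ and is
handled as before. The remainder contributes at most
$C\|\eta\|_{L^\infty}r^{-3}o(r^3)$, which tends to zero.
\end{remark}

\section{Conclusions}\label{sec:concl}

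We proved the identifiability theorem of~\cite{hqz2026} at full strength by
evaluating the diffusivity one point at a time. The role of the rank condition
is to supply, at almost every point, a combination of observed increments that
is critical there and has nonzero Laplacian. At such a point the variation of
the diffusivity drops out of the averaged equation, and its value can be read
off. The formula obtained concerns exact data. We have not studied how the
averaging radius should be chosen when the observations are noisy.

\end{document}
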